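# Minimax Risk of Federated Learning versus the Number of Rounds: Every Curve Can Occur

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the best achievable population risk in Federated Learning (FL) depends on the number $R$ of communication rounds, when each of $K$ clients has $n$ samples and uses a fresh $1/R$ share of them in every round. Earlier generalization bounds and experiments suggest that frequent communication can hurt. They leave open whether a better algorithm would remove the effect. We determine the asymptotic minimax risk, over all local algorithms and aggregation rules, for a family of linear classification problems with separable data and identically distributed clients. The answer is the same for all model sizes between roughly that of one classifier and that of the raw data. It shows that the risk can vanish at one intermediate value $R^\star$, which we compute, and be close to random guessing at every other $R$. Moreover, already with two clients, any prescribed finite sequence in $[0,1/2]$ is approximated arbitrarily well by a minimax risk curve. Finally, we prove that rounds and per-round samples are separate resources: a shortage of one need not be repaired by the other, or by more clients.

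## 1 Introduction

In Federated Learning (McMahan et al., 2017), clients train local models and a parameter server (PS) periodically aggregates them. Communication is usually treated as a cost paid for accuracy. Sefidgaran, Chor, Zaidi and Wan (2024) questioned this view. They fixed the amount of data per client, divided it among $R$ rounds, and proved a generalization bound for Federated Support Vector Machines (FSVM) that grows with $R$. In their neural network experiments the population risk is smallest at an intermediate value $R^\star$, and they asked how to estimate it before training. Bounds that grow with $R$ were also obtained by Chor et al. (2023) and, for Markovian data, by Kavian et al. (2026). Gu et al. (2023) explain a related effect through the implicit bias of Local SGD.

These results are upper bounds or analyses of particular algorithms. They do not say whether an interior optimum can be a property of the learning problem itself, or which shapes the risk curve can take. Minimax theory for distributed optimization (Woodworth et al., 2021) does not settle this. Its machines remember everything, so additional rounds are harmless.

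The closest lower bounds concern small batches. Feldman and Ghazi (2017) separate statistical queries on $k$ samples from queries on $k+1$ samples, using linear functions over finite fields. Manoel et al. (2017) quantify the loss from small batches for procedures that retain only posterior marginals. For streaming Gaussian regression with subquadratic memory, Sharan et al. (2019) showed that accuracy $\epsilon$ needs $\Omega(d\log\log(1/\epsilon))$ samples, and OpenAI (2026) obtained $\Omega(d\log(1/\epsilon))$ in the noiseless case. None of these results gives an optimal number of rounds.

**Contributions.** We use the protocol of Sefidgaran et al. (2024), with arbitrary local algorithms and aggregation.

- We give a formula for the minimax risk of a family of linear classification problems as a function of $R$, with matching lower and upper bounds (Theorem 3.1).
- For a mixture of one-hot and Gaussian features, the values of $R$ that permit learning form a window around an explicit $R^\star$. The window can be a single integer (Theorem 4.1).
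- Every finite risk curve occurs, to any accuracy, for every $K\ge2$ (Theorem 4.2). Chen et al. (2021) proved a statement in this spirit for the risk of one estimator as a function of the number of features. Ours concerns the best of all algorithms.
- We prove a strict hierarchy in rounds and batch size that persists for every sufficiently large fixed $K$ (Theorem 4.3).

The main tool is an information inequality (Lemma 3.2). Its proof uses the high-moment method of Raz (2017) and Sharan et al. (2019), and is related to Drury's (1984) estimates for $k$-plane transforms. Encoding linear equations as small-margin examples follows an idea of Dagan et al. (2019).

**Notations.** We write $[K]=\{1,\dots,K\}$ and $x_+=\max(x,0)$. Logarithms are natural, matrix norms are operator norms, and $\mathsf G$ is the standard Gaussian measure. The projection of $\theta$ on a subspace $V$ is $\theta_V$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. The Donsker–Varadhan inequality is $\mathbb E_P f\le D_{KL}(P\|Q)+\log\mathbb E_Q e^f$.

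## 2 Formal problem setup

**Datasets.** The unknown parameter is $\theta\in\mathbb R^d$, with $\|\theta\|\le2\sqrt d$. To generate a sample, draw $x\in\mathbb R^d$ from a known law and an independent uniform label $y\in\{-1,1\}$. The feature vector is
$$\tilde x=\big(x,\ \langle x,\theta\rangle+\gamma y\big)\in\mathbb R^{d+1},$$
where $\gamma\in(0,1/2)$ is known. The vector $(-\theta,1)$ separates the data with geometric margin at least $\gamma/\sqrt{1+4d}$. Each labeled sample gives one linear equation in $\theta$.

Every client has $n$ independent samples from this same distribution. Client $k$ splits them into disjoint batches $S_k^{(1)},\dots,S_k^{(R)}$, whose sizes differ by at most one.

**Overall algorithm.** Models are strings of $B$ bits. Starting from a default $\overline W^{(0)}$, round $r$ computes
$$W_k^{(r)}=\mathcal A_{k,r}\big(S_k^{(r)},\overline W^{(r-1)}\big),\qquad \overline W^{(r)}=\mathcal M_r\big(W_1^{(r)},\dots,W_K^{(r)}\big).$$
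The final model is decoded into a linear classifier $w\in\mathbb R^{d+1}$. All these maps are arbitrary measurable functions and may use shared randomness. They may depend on everything in the problem except $\theta$.

**Minimax risk.** We study
$$\mathcal E_d(R)=\inf_{\text{algorithms}}\ \sup_{\theta}\ \mathbb P\big(y\langle w,\tilde x\rangle\le0\big),$$
where the probability is over training and a fresh test sample.

**Designs.** A *design* specifies the law of $x$ as follows. The coordinates form a fixed number $J$ of blocks. Block $i$ has dimension $(\delta_i+o(1))d$, where $\delta_i>0$ and $\sum_i\delta_i=1$. For nonempty $D\subseteq[J]$, a vector is *Gaussian on $D$* if its coordinates in those blocks are independent $N(0,1/d)$ and its other coordinates vanish.

Each block has a known *dictionary*, whose elements are called *atoms*. A *one-hot* dictionary consists of the coordinate vectors of the block. A *generic* dictionary consists of $d^3$ independent vectors that are Gaussian on the block, drawn once and then fixed.

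Fix rates $a_i,b_D\ge0$ with total $\alpha>0$, and let $n=\lfloor\alpha d\rfloor$. With probability $a_i/\alpha$, the vector $x$ is a uniform atom of dictionary $i$. With probability $b_D/\alpha$, it is a fresh Gaussian vector on $D$, called a *dense sample of type $D$*. All theorems hold w.h.p. over the generic dictionaries, and hence for suitable deterministic ones.

**Regime.** With the design and $K$ fixed, we are mainly interested in
$$\gamma\to0,\qquad \frac{B}{d\log(d/\gamma)}\to\infty,\qquad \frac{B}{d^2\log(1/\gamma)}\to0. \tag{1}$$
Here $\gamma$ may vanish arbitrarily slowly. For comparison, $O(d\log(d/\gamma))$ bits describe an accurate classifier, and $O(d^2\log(d/\gamma))$ bits describe all the data to comparable precision.

## 3 Minimax risk of Federated Learning algorithms

An equation whose coefficient vector is an atom is cheap to transmit, because its index identifies that vector. A dense equation is expensive. We show that dense equations help only when a client can use them, within one round, to determine entire blocks of $\theta$.

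Define
$$u_i(s)=\begin{cases}\delta_i e^{-a_is/\delta_i}&\text{for a one-hot dictionary},\\ \delta_i-a_is&\text{for a generic dictionary}.\end{cases}$$
The atoms among $sn$ samples leave about $u_i(s)_+d$ dimensions of block $i$ undetermined. In the last round, a client can know the atoms from all earlier batches and from its own current batch. This corresponds to
$$s_R=K-\frac{K-1}{R}.$$
For a set of blocks $U\subseteq[J]$, the surplus of equations over unknowns is
$$F_R(U)=\frac1R\sum_{D\subseteq U}b_D-\sum_{i\in U}u_i(s_R).$$
When $F_R$ has a unique maximizer $U_R$, put $\overline U_R=U_R\cup\{i:u_i(K)<0\}$ and
$$\mathcal E(R)=\frac1{2\alpha}\Big(\sum_{D\not\subseteq\overline U_R}b_D+\sum_{i\notin\overline U_R}|u_i'(K)|\Big). \tag{2}$$

**Theorem 3.1.** *Fix a design and $K$ such that $u_i(K)\ne0$ for all $i$. Fix $R$ such that $F_R$ has a unique maximizer. There is a constant $C$ for which the following hold.*

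*(i) For every $B$ and $\gamma$,*
$$\mathcal E_d(R)\ \ge\ \mathcal E(R)-C\,\frac{1+B/d^2}{\log(1/\gamma)}-o(1).$$

*(ii) If $B\ge Cd\log(d/\gamma)$, then $\mathcal E_d(R)\le\mathcal E(R)+o(1)$.*

*Moreover, there is a constant $R_1$ such that $U_R=\{i:u_i(K)<0\}$ for $R\ge R_1$, and both bounds hold uniformly over $R_1\le R\le n$.*

In particular, $\mathcal E_d(R)\to\mathcal E(R)$ in regime (1). The algorithm for (ii) only solves linear systems, while (i) allows unlimited computation.

The lower bound rests on the next lemma. Call a random $m\times p$ matrix $A$, with $p\le d$, *$c$-underdetermined* if:

- its entries are independent Gaussians with variances in $\{0,1/d\}$, and $\|\mathbb EA\|\le1/c$;
- its rows split into groups $\tau$, of sizes $m_\tau$, that have disjoint column sets $E_\tau$ with $|E_\tau|\ge m_\tau+cd$;
- every entry with row in group $\tau$ and column in $E_\tau$ has variance $1/d$.

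**Lemma 3.2.** *Let $c\in(0,1)$ and $d\ge16/c$. Let $A$ be $c$-underdetermined and let $\xi\sim\mu$ be independent of $A$. If $M=f(A,A\xi)$ takes at most $2^B$ values, then*
$$I(\xi;M)\le C_c\big(D_{KL}(\mu\|\mathsf G)+d+B/d\big),$$
*where $C_c$ depends only on $c$.*

The equations are noiseless, yet the message length enters only through $B/d$. The law $\mu$ is arbitrary, so the lemma applies to the posterior left by earlier rounds.

**Proof outline:** Theorem 3.1 is proved in Appendix B.1. For (ii), the clients forward their atom equations, and one client solves for the blocks in $U_R$ in the last round. For (i), we reveal these blocks and, round by round, the atom equations. Maximality of $U_R$ gives a strict Hall condition, which makes each remaining batch underdetermined. Lemma 3.2 then bounds the remaining information in the final model by $O(d+B/d)$. Beating (2) would require information of order $d\log(1/\gamma)$.

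## 4 Risk curves of federated linear classifiers

Throughout this section we work in regime (1).

### 4.1 The optimal number of rounds

Take a single block with a one-hot dictionary. Each client has about $ad$ one-hot samples and $bd$ Gaussian samples, where $a\ge0$ and $b>0$. Define
$$b^\star(R)=R\exp\Big(-aK+\frac{a(K-1)}R\Big).$$

**Theorem 4.1.** *For this design,*
$$\mathcal E_d(R)\longrightarrow\begin{cases}0&\text{if }b>b^\star(R),\\[2pt] \dfrac{b+ae^{-aK}}{2(a+b)}&\text{if }b<b^\star(R),\text{ or if }R\to\infty.\end{cases}$$
*The threshold $b^\star$ is strictly decreasing below, and strictly increasing above,*
$$R^\star=a(K-1).$$
*For every integer $R^\star\ge1$ and every $\epsilon>0$, there are $K,a,b$ for which the limiting risk is zero at $R^\star$ and at least $1/2-\epsilon$ at every other $R$.*

For example, let $K=101$, $a=0.03$ and $b=0.4$. The thresholds at $R=1,2,3,4$ are approximately $0.970$, $0.433$, $0.394$ and $0.409$. The limiting minimax risk is therefore zero with three rounds and about $0.467$ with any other number.

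The two sides of the window have different causes. With few rounds, many one-hot observations reach the other clients too late. With many rounds, no batch has enough dense equations to determine the remaining coordinates.

When $a=0$, plain averaging is optimal. For $R<b$, every client's least-squares fit of the labels is exactly $(-\theta,1)/\gamma$. For $R>b$, no algorithm has limiting risk below $1/2$.

### 4.2 Every curve occurs

**Theorem 4.2.** *Fix $K\ge2$, $\epsilon>0$, an integer $R_0$ and any function $\phi:[R_0]\to[0,1/2]$. Set $\phi(R)=1/2$ for $R>R_0$. There is a design with $n=d$ such that*
$$\max_{1\le R\le n}|\mathcal E_d(R)-\phi(R)|\le\epsilon+o(1).$$

For instance, two clients may be able to learn almost perfectly for every even $R\le100$, and do almost no better than guessing for every odd $R$.

**Proof outline:** We build a large block that falls just short of being solvable, by the same amount for every $R$. For each desired value $j$, a small auxiliary system supplies the missing equations exactly when $R=j$. Mixing such constructions gives $\phi$. See Appendix B.3.

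### 4.3 A hierarchy in rounds and batch size

The designs above are tuned to $K$. The next result removes this dependence and lets the total sample size vary. Its feature law also uses vectors that are the sum of an atom and a fresh Gaussian vector.

**Theorem 4.3.** *Fix integers $R^\star\ge2$ and $\Lambda\ge1$, and $\epsilon\in(0,1)$. There are a law of $x$, a batch size $m=\Theta(d)$ and a constant $K_0$ such that, for every fixed $K\ge K_0$:*

1. *With $R^\star$ rounds and batches of size $m$, the minimax risk tends to zero.*
2. *With fewer than $R^\star$ rounds and batches of size at most $\Lambda m$, it is at least $1/2-\epsilon-o(1)$.*
3. *With batches of size at most $(1-\epsilon)m$, any number of rounds and $n=O(d)$, it is at least $1/2-\epsilon-o(1)$.*

Take $\Lambda=R^\star$, $\epsilon\le1/(R^\star+1)$ and $n=R^\star m$. Then one problem has the same unique successful number of rounds for every fixed $K\ge K_0$. The proof is in Appendix B.4.

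## 5 On the choice of the number of rounds

A rise of the population risk with $R$ can be unavoidable. In the problems above, no learning rate, regularizer or aggregation rule removes it. The curve also need not be U-shaped. All the curves in Theorem 4.2 occur with the same $n,d,K,\gamma$ and $B$, so these parameters cannot determine $R^\star$. Prediction requires more information about the features, and Theorem 3.1 provides it for the designs considered here.

The protocol matters. If clients could keep old batches or skip rounds, a schedule with more rounds could imitate one with fewer. The upper limit on model size matters too: in the numerical example above, $O(d^2\log(d/\gamma))$ bits let the PS pool the data and learn for every $R$. Our results are asymptotic, concern linear output classifiers, and have large constants. We do not claim that the same mechanism causes the behavior observed for neural networks.

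# Appendices

Appendix A proves Lemma 3.2 and three auxiliary results. Appendix B proves the theorems in order.

For all lower bounds we draw $\theta\sim\mathsf G$. Since $\|\theta\|\le2\sqrt d$ w.h.p., it suffices to bound the average risk, and we may fix the algorithm's random seed. We also condition on the dictionaries, the types of all training samples and the atoms drawn. These are independent of $\theta$.

The exceptional events below have probability $o(1)$ over the dictionaries and the draws together. They depend neither on $\theta$ nor on the algorithm being lower bounded. By Markov's inequality, their conditional probability is $o(1)$ for all but an $o(1)$ fraction of dictionaries.

## A Auxiliary results

### A.1 Proof of Lemma 3.2

Assume that $D_{KL}(\mu\|\mathsf G)<\infty$ and $m\ge1$; otherwise the claim is trivial. Put
$$L=\lceil cd/2\rceil,\qquad q=1+4/c,\qquad q'=1+c/4,$$
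so that $1/q+1/q'=1$. For a message value $v$, let
$$\lambda_v(\xi)=\mathbb P_A\big(f(A,A\xi)=v\big),\qquad Q(v)=\int\lambda_v\,d\mathsf G,\qquad h_v=\big(\lambda_v/Q(v)\big)^{1/q}.$$
Values with $Q(v)=0$ have probability zero and are discarded. Then $\|h_v\|_{L^q(\mathsf G)}=1$, and
$$I(\xi;M)\le\mathbb E_\mu D_{KL}(P_{M|\xi}\|Q)=q\,\mathbb E_{\mu,A}\log h_M(\xi). \tag{3}$$

**A moment bound.** The matrix $A$ has full row rank almost surely, since one of its maximal minors is a nonzero polynomial in the Gaussian entries. Let $\rho_{v,A}$ be the density on $\mathbb R^m$ of the image of $h_v\,d\mathsf G$ under $A$. Its average over a small cube is
$$\rho^\eta_{v,A}(z)=(2\eta)^{-m}\int h_v(\xi)\,\mathbf 1\{\|A\xi-z\|_\infty\le\eta\}\,d\mathsf G(\xi).$$

Expand the $L$th power using points $\xi_1,\dots,\xi_L$. Let $\Delta_{\tau,l}$ be the distance of $\xi_l|_{E_\tau}$ from the span of $\xi_1|_{E_\tau},\dots,\xi_{l-1}|_{E_\tau}$. Take a row $A_i$ in group $\tau$. Given its inner products with $\xi_1,\dots,\xi_{l-1}$, the variable $\langle A_i,\xi_l\rangle$ is Gaussian with variance at least $\Delta_{\tau,l}^2/d$. Its density is thus at most $\sqrt d/\Delta_{\tau,l}$. The rows are independent, so
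$$\mathbb E_A\,\rho^\eta_{v,A}(z)^L\le\int\prod_{l=1}^L\Big[h_v(\xi_l)\prod_\tau\big(\sqrt d/\Delta_{\tau,l}\big)^{m_\tau}\Big]\,d\mathsf G^{\otimes L}. \tag{4}$$

Given the earlier points, the variables $\Delta_{\tau,l}^2$ are independent across $\tau$, because the sets $E_\tau$ are disjoint. Each is chi-squared with $\nu\ge|E_\tau|-L+1\ge m_\tau+cd/2$ degrees of freedom. For $s=q'm_\tau\le m_\tau+cd/4$ we have $\nu-s-2\ge cd/8$. Using $(\log\Gamma)'(x)\ge\log(x-1)$,
$$\mathbb E(\chi^2_\nu)^{-s/2}=2^{-s/2}\frac{\Gamma((\nu-s)/2)}{\Gamma(\nu/2)}\le(\nu-s-2)^{-s/2}\le(cd/8)^{-s/2}.$$
By Hölder's inequality, the $l$th bracket in (4) has integral over $\xi_l$ at most $(8/c)^{m/2}$. Integrating in the order $\xi_L,\dots,\xi_1$ bounds (4) by $(8/c)^{mL/2}$. Hence, for every $z$,
$$\mathbb E_A\max_v\rho^\eta_{v,A}(z)\le\Big(\sum_v\mathbb E_A\,\rho^\eta_{v,A}(z)^L\Big)^{1/L}\le2^{B/L}(8/c)^{m/2}.$$

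**Change of measure.** The message is constant on each fiber $\{\xi:A\xi=z\}$. Letting $\eta\to0$, Lebesgue differentiation and Fatou's lemma give
$$\mathbb E_{\mathsf G,A}\big[h_M(\xi)e^{-\|A\xi\|^2}\big]\le\int e^{-\|z\|^2}\,\mathbb E_A\max_v\rho_{v,A}(z)\,dz\le2^{B/L}(8\pi/c)^{m/2}.$$
By Donsker–Varadhan,
$$\mathbb E_{\mu,A}\log h_M(\xi)\le D_{KL}(\mu\|\mathsf G)+\mathbb E_{\mu,A}\|A\xi\|^2+\frac BL\log2+\frac m2\log\frac{8\pi}c.$$
Since $m\le d$, we have $\mathbb E_A\|A\xi\|^2\le(1+c^{-2})\|\xi\|^2$. Donsker–Varadhan applied to $\|\xi\|^2/4$ gives $\mathbb E_\mu\|\xi\|^2\le4D_{KL}(\mu\|\mathsf G)+2d\log2$. Substituting into (3) proves the lemma. ∎

### A.2 Information accumulated over rounds

Call a subspace *aligned* if it is a direct sum of subspaces of the blocks. For aligned $V$, discard from a batch the vectors $x$ that lie in $V$ almost surely. Project the others on $V^\perp$ and write them, in a blockwise orthonormal basis, as the rows of a matrix. The batch is *$c$-underdetermined outside $V$* if this matrix is $c$-underdetermined.

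**Proposition A.1.** *Suppose that fixed aligned subspaces satisfy $V_{r-1}\subseteq V_{r,k}\subseteq V_r$, and that every batch $S_k^{(r)}$ is $c$-underdetermined outside $V_{r,k}$. Then*
$$I\big(\theta;\overline W^{(R)}\mid\theta_{V_R}\big)\le(1+C_cK)^R(d+B/d).$$

*Proof.* Let $T_r$ collect the local models of the first $r$ rounds, and let $I_r=I(\theta;T_r\mid\theta_{V_r})$, so that $I_0=0$. By the chain rule, conditioning on a further function of $\theta$ can only decrease mutual information with $\theta$. Also, the models of round $r$ are independent given $(\theta,T_{r-1})$. Therefore
$$\begin{aligned}I_r&\le I(\theta;T_{r-1}\mid\theta_{V_r})+\sum_kI\big(\theta;W_k^{(r)}\mid T_{r-1},\theta_{V_r}\big)\\&\le I_{r-1}+\sum_kI\big(\theta;W_k^{(r)}\mid T_{r-1},\theta_{V_{r,k}}\big).\end{aligned}$$

Fix $k$. Write $V=V_{r,k}$ and $\xi=\theta_{V^\perp}$, and let $A$ be the matrix of the batch outside $V$. Let $Z$ consist of the batch's labels and the projections of its vectors on $V$. Since $V$ is aligned, $Z$ and $A$ are independent. Together they are independent of $(\theta,T_{r-1})$. Conditioning also on $Z$ can therefore only increase the $k$th term.

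Given $(T_{r-1},\theta_V,Z)$, the local model is a function of $(A,A\xi)$. The conditional law $\mu$ of $\xi$ satisfies
$$\mathbb E\,D_{KL}(\mu\|\mathsf G)=I(\theta;T_{r-1}\mid\theta_V)\le I_{r-1}.$$
Lemma 3.2 gives $I_r\le I_{r-1}+C_cK(I_{r-1}+d+B/d)$. Iterating proves the claim, since $\overline W^{(R)}$ is a function of $T_R$. ∎

### A.3 From information to classification error

Write the classifier as $w=(v,w_0)$. Set $\hat\theta=-v/w_0$ if $w_0\ne0$, and $\hat\theta=0$ otherwise. If $w_0\neq0$, the score is $w_0(\langle x,\theta-\hat\theta\rangle+\gamma y)$. Call $x$ *resolved* if $|\langle x,\theta-\hat\theta\rangle|\le\gamma$. At an unresolved $x$ the sign of the score does not depend on $y$, so the conditional error is at least $1/2$.

**Lemma A.2.** *Let $I_V=I(\theta;\overline W^{(R)}\mid\theta_V)$. Let $x_1,\dots,x_\ell$ be fixed vectors, with each $x_j$ at distance at least $\kappa>0$ from $V+\operatorname{span}(x_1,\dots,x_{j-1})$. The number $N$ of resolved vectors among them satisfies*
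$$\mathbb EN\le\frac{I_V+\ell/\kappa}{\log(1/\gamma)}.$$

*Proof.* Let $Q$ be the law under which $\theta$ and $\overline W^{(R)}$ are independent given $\theta_V$, with their original conditional marginals. The divergence of the true law from $Q$ is $I_V$. Under $Q$, condition on the model, on $\theta_V$ and on the earlier inner products. Then $\langle x_j,\theta\rangle$ is Gaussian with variance at least $\kappa^2$, so $x_j$ is resolved with probability at most $\gamma/\kappa$. Thus $\mathbb E_Q\gamma^{-N}\le(1+1/\kappa)^\ell$. Apply Donsker–Varadhan to $N\log(1/\gamma)$. ∎

We use the following consequence. Suppose that $V$ is determined by the training types and atoms, and that a block contains at least $c_1d$ dimensions orthogonal to $V$. Let a test vector come from a dense type containing this block, or from the block's generic dictionary. Then
$$\mathbb P(x\text{ is resolved})\le C\,\frac{1+I_V/d}{\log(1/\gamma)}+o(1). \tag{5}$$
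To see this, draw $\ell=\lfloor c_1d/2\rfloor$ independent test vectors of this kind. Only $O(d)$ draws are made from dictionaries of size $d^3$, so all generic training and test atoms are distinct w.h.p. On that event, averaging over the dictionaries, the test vectors are independent Gaussians and are independent of $V$. Each squared distance in Lemma A.2 then dominates $\chi^2_\ell/d$. W.h.p. all of them exceed $c_1/4$. Apply the lemma and divide by $\ell$.

### A.4 Numerical stability

**Lemma A.3.** *Let $A$ be a square matrix of order at most $d$, with independent centered Gaussian entries of variances in $\{0,1/d\}$. Suppose that its diagonal is partitioned by $O(1)$ square blocks in which all variances equal $1/d$. Then $\|A^{-1}\|\le d^{O(1)}$ w.h.p.*

*Proof.* Sankar et al. (2006, Theorem 3.3) prove the following. If $H$ is a fixed $p\times p$ matrix and $G$ has independent $N(0,\sigma^2)$ entries, then
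$$\mathbb P\big(\|(H+G)^{-1}\|\ge t\big)\le\frac{2.35\sqrt p}{t\sigma}.$$
Eliminate the diagonal blocks in order. Each pivot is a Gaussian block plus an independent matrix, so its inverse has norm at most $d^2$ w.h.p. Also $\|A\|\le d$ w.h.p. Applying the block inversion formula $O(1)$ times gives the claim. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

First let $R$ be fixed. The law of large numbers and the usual occupancy estimate show that the following hold w.h.p.

- Each batch has $(b_D/R+o(1))d$ dense samples of type $D$.
- The generic atoms drawn are distinct.
- The atoms in any union of $j$ batches leave $(u_i(j/R)_++o(1))d$ dimensions of block $i$ unspanned, and none if $u_i(j/R)<0$.

**Part (i).** Let $V_r$ be spanned by the blocks in $U_R$ and by all atoms drawn in the first $r$ rounds. Let $V_{r,k}$ be spanned by $V_{r-1}$ and the atoms in $S_k^{(r)}$. The latter space uses $K(r-1)+1\le Rs_R$ batches. Since $u_i$ is nonincreasing, each block $i\notin U_R$ retains at least $(u_i(s_R)-o(1))d$ dimensions orthogonal to it.

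The only vectors of $S_k^{(r)}$ outside $V_{r,k}$ have dense types $D\not\subseteq U_R$. Take a nonempty family $\mathcal F$ of such types, and let $N=(\bigcup_{D\in\mathcal F}D)\setminus U_R$. This set is nonempty, so $F_R(U_R\cup N)<F_R(U_R)$. It follows that
$$\frac1R\sum_{D\in\mathcal F}b_D<\sum_{i\in N}u_i(s_R).$$
There are finitely many families. For small enough $c>0$, Hall's condition therefore holds even after adding $\lceil cd\rceil$ dummy rows to each type. Here a row of type $D$ is adjacent to the remaining basis vectors in the blocks of $D$. A matching covering all rows gives the disjoint sets $E_\tau$. Thus every batch is $c$-underdetermined outside $V_{r,k}$. With $V=V_R$, Proposition A.1 yields
$$I_V=O(d+B/d). \tag{6}$$

Every block $i\notin\overline U_R$ has $(u_i(K)+o(1))d$ dimensions orthogonal to $V$, and $u_i(K)>0$. So (5) applies to all dense types $D\not\subseteq\overline U_R$ and to all generic dictionaries outside $\overline U_R$. Such a dictionary has test probability $a_i/\alpha=|u_i'(K)|/\alpha$.

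For a one-hot block outside $\overline U_R$, apply Lemma A.2 with $\kappa=1$ to its unseen coordinate vectors. Their total test probability tends to
$$\frac{a_i}{\alpha}\cdot\frac{u_i(K)}{\delta_i}=\frac{|u_i'(K)|}\alpha.$$
Altogether these test vectors have probability $2\mathcal E(R)+o(1)$. By (6), the resolved ones have expected probability $O\big((1+B/d^2)/\log(1/\gamma)\big)+o(1)$. The rest have conditional error at least $1/2$, which proves (i).

**Part (ii).** The global model holds a list of atom equations. An entry consists of the atom's index and the value $\langle x,\theta\rangle$, rounded to precision $\gamma d^{-C'}$ for a large constant $C'$. Each client appends its new entries, and the PS merges the lists. W.h.p. all training vectors have norm at most $2$, so the list takes $O(d\log(d/\gamma))$ bits.

In the last round, client 1 solves for the blocks in $U_R$. Its atom equations determine the projection of $\theta$ on their span, with error amplification $d^{O(1)}$. This is immediate for one-hot atoms. For generic atoms, apply Lemma A.3 to a maximal square submatrix in each block.

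The remaining unknowns lie in blocks $i\in U_R$ with $u_i(s_R)\ge0$. For any nonempty set $N$ of these blocks, $F_R(U_R\setminus N)<F_R(U_R)$ gives
$$\frac1R\sum_{D\subseteq U_R,\ D\cap N\ne\emptyset}b_D>\sum_{i\in N}u_i(s_R).$$
By Hall's theorem, the unknowns can be matched to distinct dense equations supported in $U_R$. The matching depends only on the types and atoms. Group the matched pairs by type and block. The resulting square system satisfies Lemma A.3. Client 1 solves it and appends the rounded solution.

The PS then solves every block with $u_i(K)<0$ from the complete list. It copies the observed one-hot coordinates in the remaining blocks and sets all other coordinates to zero. For large $C'$, the resulting $\hat\theta$ has Euclidean error at most $\gamma/d$ on the recovered coordinates, w.h.p. and uniformly in $\theta$.

The classifier $(-\hat\theta,1)$ has conditional error at most $1/2$ at every $x$. Its error is zero when $x$ is supported on recovered coordinates and $\|x\|\le2$. The other test vectors have probability $2\mathcal E(R)+o(1)$, which proves (ii).

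**Uniformity for large $R$.** As $R\to\infty$, we have $F_R(U)\to-\sum_{i\in U}u_i(K)$. Hence $U_R=\overline U_R=\{i:u_i(K)<0\}$ for all large $R$. The upper bound then needs only the final list, which does not depend on $R$.

For the lower bound, let $V$ be the span of all atoms drawn. W.h.p. it contains the blocks in $U_R$ and leaves at least $c_1d$ orthogonal dimensions in every other block, for a constant $c_1>0$. Choose an integer $H$ with $4K\alpha/H\le c_12^{-J-1}$.

For $R\ge H$, split the rounds into $H$ consecutive groups of at most $\lceil R/H\rceil$ rounds. Each group contains at most $4Kn/H$ samples. The global model at the end of a group is a function of these samples and of the global model at its start. We thus obtain a one-client, $H$-round algorithm with $B$-bit models.

Divide the remaining dimensions of each block equally among the at most $2^J$ dense types. Each group is then $c$-underdetermined outside $V$, with $c=c_12^{-J-2}$. Proposition A.1 gives (6) with a constant independent of $R$. The rest of the proof of (i) is unchanged. ∎

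### B.2 Proof of Theorem 4.1

Here $u(s)=e^{-as}>0$, $F_R(\emptyset)=0$ and
$$F_R(\{1\})=\frac bR-e^{-as_R}=\frac{b-b^\star(R)}R.$$
Theorem 3.1 gives the stated limits. The derivative of $\log b^\star(R)$ is $(R-a(K-1))/R^2$, which gives the monotonicity claims.

Given an integer $R^\star$, set $a=R^\star/(K-1)$. Choose $b$ strictly between $b^\star(R^\star)$ and the minimum of $b^\star$ over the other positive integers. Only $R^\star$ then has zero limiting risk. As $K\to\infty$, we have $a\to0$ and $b^\star(R^\star)\to R^\star e^{1-R^\star}>0$. The limiting risk at all other $R$ therefore tends to $1/2$. ∎

### B.3 Proof of Theorem 4.2

All dictionaries are generic. We specify sizes and rates up to a common factor, which affects neither the maximizer of $F_R$ nor (2). Put $t=1/R$ and $\omega=1/(2R_0(R_0+1))$, and let $\eta>0$ be small. If $j\le R_0$ and $R\ne j$, then $|t-1/j|\ge2\omega$.

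**One component.** Given $\mathcal G\subseteq[R_0]$, take a main block $0$ and two blocks $j',j''$ for every $j\in\mathcal G$:

| Block | Size $\delta_i$ | Atom rate $a_i$ | $u_i(s_R)$ |
|---|---|---|---|
| $0$ | $K+\eta\omega/2$ | $1$ | $(K-1)t+\eta\omega/2$ |
| $j'$ | $\eta(1/j-\omega)$ | $0$ | $\eta(1/j-\omega)$ |
| $j''$ | $2\eta\big(\frac K{K-1}-\frac1j\big)$ | $\frac{2\eta}{K-1}$ | $2\eta(t-1/j)$ |

The dense types are $\{0\}$, with rate $K-1$, and the sets $\{0,j',j''\}$, each with rate $\eta$. All sizes are positive, and setting $t=0$ shows that every $u_i(K)$ is nonzero.

Every maximizer of $F_R$ contains $N=\{j'':t<1/j\}$, the set of blocks with negative $u_i(s_R)$. Adding block $0$ to $N$ changes $F_R$ by
$$(K-1)t-u_0(s_R)=-\eta\omega/2.$$
Once block $0$ is present, completing the type $\{0,j',j''\}$ changes $F_R$ by
$$\eta t-\eta(1/j-\omega)-2\eta(t-1/j)_+=\eta\big(\omega-|t-1/j|\big).$$
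This equals $\eta\omega$ if $R=j$, and is at most $-\eta\omega$ otherwise. Adding a block outside $N$ without completing a type strictly decreases $F_R$. The only exception is $j''$ when $R=j$, which leaves it unchanged.

The maximizer is therefore unique. It is $N\cup\{0,j',j''\}$ if $R=j\in\mathcal G$, and $N$ if $R\notin\mathcal G$. Since $u_0(K)>0$, the main block belongs to $\overline U_R$ exactly when $R\in\mathcal G$. Samples supported on the main block have total rate $K$. All other samples have total rate at most $3\eta R_0$.

**Mixing components.** Take $Q$ components on disjoint blocks, with
$$\mathcal G_l=\{R\le R_0:\phi(R)<l/(2Q)\},\qquad l\in[Q].$$
The function $F_R$ is additive over components. For every $R$, exactly $\lfloor2Q\phi(R)\rfloor$ main blocks lie outside $\overline U_R$.

The total size and the total rate differ by some $\zeta=O(\eta R_0Q)$. If the size is larger, add a block of size $\zeta$ and atom rate $2\zeta$. If it is smaller, add a block of size $\zeta$ and atom rate zero. The new function $u_i$ has constant nonzero sign on $[1,K]$, so uniqueness is preserved. After normalization, $\alpha=1$ and $n=d$.

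Formula (2) now gives, uniformly in $R$,
$$\mathcal E(R)=\frac{\lfloor2Q\phi(R)\rfloor}{2Q}+O(\eta R_0).$$
Choose $Q$ large and $\eta$ small. Apply Theorem 3.1 to each of the finitely many $R<R_1$, and its uniform statement to the others. ∎

### B.4 Proof of Theorem 4.3

Take blocks $1,\dots,R^\star-1$ of dimension $2\Lambda m$, with generic dictionaries, and a last block of dimension $\lfloor(1-2\epsilon/3)m\rfloor$. Let $d$ be the total dimension and let $m\to\infty$. There are $R^\star$ types of samples.

- Type $j<R^\star$ is a uniform atom of block $j$ plus a fresh Gaussian vector on block $j-1$. There is no Gaussian part for $j=1$. Each such type has probability $p=\epsilon/(2(R^\star-1))$.
- Type $R^\star$ is Gaussian on blocks $R^\star-1$ and $R^\star$. It has probability $1-\epsilon/2$.

Choose $K_0>2\Lambda/p$.

**Claim 1.** At the start of round $j<R^\star$, the model contains the blocks before $j$. Each client subtracts the known Gaussian part from its type-$j$ equations. It sends the atom indices and rounded values, together with the previous model. The PS receives $(Kp+o(1))m>2\Lambda m$ equations and solves block $j$.

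In the last round, client 1 has $(1-\epsilon/2+o(1))m$ equations of type $R^\star$. This exceeds the dimension of the last block, so the client solves it. By Lemma A.3, each round amplifies errors by $d^{O(1)}$ w.h.p. Models of $O(d\log(d/\gamma))$ bits therefore give $\|\hat\theta-\theta\|\le\gamma/d$, and the risk tends to zero.

**Claim 2.** For $r<R^\star$, let $V_r$ be the span of the first $r$ blocks. Let $V_{r,k}$ be spanned by $V_{r-1}$ and the atoms of the type-$r$ samples in $S_k^{(r)}$. All vectors of types at most $r$ in that batch lie in $V_{r,k}$.

Assign to each type $j>r$ the remaining dimensions of block $j-1$. These sets are disjoint. A batch has at most $\Lambda m$ samples in total, so each set exceeds the number of rows of its type by at least $\Lambda m$. The mean of the matrix consists of projected atoms. It has norm $O(1)$ w.h.p., because distinct atoms form Gaussian matrices with $O(d)$ rows. Proposition A.1 thus gives (6), for a subspace $V$ orthogonal to the last block.

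**Claim 3.** Let every $V_r$ and $V_{r,k}$ be the span $V$ of the first $R^\star-1$ blocks. Outside $V$, a batch is a Gaussian matrix with at most $(1-\epsilon)m$ rows and $\lfloor(1-2\epsilon/3)m\rfloor$ columns. It is $c$-underdetermined for a constant $c>0$.

Choose a constant $H$ with $4Kn/H\le(1-\epsilon)m$. If $R<H$, apply Proposition A.1 directly. Otherwise, first merge the rounds into $H$ groups as in Appendix B.1. In both cases (6) holds.

For Claims 2 and 3, (5) and (6) show that a test vector of type $R^\star$ is resolved with probability $o(1)$ in regime (1). The risk is therefore at least $\tfrac12(1-\epsilon/2)-o(1)$. ∎
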